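\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\binsketch}{\mathrm{BinSketch}}
\newcommand{\cabin}{\textup{\texttt{Cabin}}\xspace}
\newcommand{\cham}{\textup{\texttt{Cham}}\xspace}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tv}{\tilde{v}}

\title{A Short Proof of the Hamming Distance Guarantee\\
for Binary Sketches of Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the accuracy theorem of Verma, Pratap and Bera for
their sketching algorithm \cabin and their Hamming distance estimator \cham.
Bernoulli's inequality shows that the output of \cham is always close to twice
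the Hamming distance between the sketches, and one application of McDiarmid's
inequality controls that distance. We keep the sketch dimension and the
constant in the error bound $11\sqrt{s\ln(7/\delta)}$, and we replace the
density $s$ in this bound by half the true distance, which is never larger. The
printed algorithms need two corrections, without either of which the theorem is
false. We state both and give the counterexamples.
\end{abstract}

\section{Introduction}

Categorical datasets often have a very large number of attributes, few of which
are present in any one data point. Such a point is written as a vector
$u\in\{0,1,\ldots,c\}^n$, where $0$ marks a missing attribute. Its
\emph{density} is the number of its non-zero entries, and two points are
compared by their Hamming distance
\[
  HD(u,v)=|\{i : u_i\neq v_i\}|.
\]
Verma, Pratap and Bera~\cite{VPB} proposed an algorithm \cabin that compresses
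vectors of density at most $s$ to $d=s\sqrt{\frac s2\ln\frac6\delta}$ bits, and
an algorithm \cham that estimates $HD(u,v)$ from two such sketches.

\paragraph{Problem statement:} Give a direct proof of their main
theorem~\cite[Theorem~2]{VPB}: for small $\delta$, the error of \cham exceeds
$11\sqrt{s\ln(7/\delta)}$ with probability at most $\delta$.

\medskip
The original argument treats the two stages of \cabin separately. The first
needs a Hoeffding bound. For the second, it quotes an intermediate step from
the analysis of $\binsketch$~\cite{PBR}. That analysis computes the
expectations of three statistics of the sketches, proves a martingale bound for
each, and then carries the three errors through the logarithms in the
estimator~\cite[Lemmas~5--8 and~12]{PBR}.

\paragraph{Our results:} We use a single statistic, the number $Y$ of positions
at which the two sketches differ, and we never compute its expectation exactly.
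\begin{itemize}
\item \textbf{One probabilistic step.} With high probability, $2Y$ is close to
$HD(u,v)$. This handles both stages of \cabin together (Lemma~\ref{lem:Y}).
\item \textbf{One deterministic step.} The output of \cham lies between $2Y$
and $2Y/(1-2s/d)$ whenever $d>2s$ (Lemma~\ref{lem:cham}). No random error has
to pass through a logarithm.
\end{itemize}
Substituting the value of $d$ then gives the theorem, in a slightly stronger
form.

\paragraph{Informal version of Theorem~\ref{thm:main}:}
\emph{At the dimension above, with probability at least $1-\delta$, the error
of \cham is at most $11\sqrt{(h/2)\ln(7/\delta)}$, where $h=HD(u,v)\le 2s$.}

\medskip
The word ``small'' is not quantified in~\cite{VPB}. The analysis on which it
relies takes $\delta$ below $0.1$ \emph{and} $s$ at least
$20$~\cite[Section~III-A]{PBR}. Either one of these assumptions is enough for
us.

The theorem has to be read with two corrections to the printed algorithms.
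Different attributes must use independent random bits, as the proofs
in~\cite{VPB} assume, and a misprinted formula in \cham must be restored.
Remarks~\ref{rem:psi} and~\ref{rem:formula} show that the statement is false
otherwise, so every proof needs these corrections.

\paragraph{Organisation of the paper:} Section~\ref{sec:related} credits the
earlier ideas that we use, and Section~\ref{sec:background} recalls
$\binsketch$ and McDiarmid's inequality. The algorithms and the whole proof are
in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} ends with an open
question.

\section{Related work}\label{sec:related}

$\binsketch$, due to Pratap, Bera and Revanuru~\cite{PBR}, has the structure of
a Bloom filter~\cite{Bloom} with one hash function. Estimating the size of a
set from the logarithm of the fraction of empty positions goes back to linear
counting~\cite{WVT}. Clarkson, Ubaru and Yang~\cite{CUY} analyse intersection
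estimates for general Bloom filters with a Bernstein-type version of
McDiarmid's inequality.

The two ingredients of our Lemma~\ref{lem:Y} have been used for other sketches.
Kulkarni and Pratap~\cite{KP} study a sketch that stores the parity of each
bucket. They observe that bucketing cannot increase a Hamming distance, and
that a coordinate which is alone in its bucket is counted correctly. Bera,
Pratap and Verma~\cite{BPV} apply McDiarmid's inequality to the Hamming
distance between two of their \texttt{FSketch} sketches, which store random
sums modulo a prime. Theirs is the argument closest to ours. Their estimator is
defined as a function of that distance, by inverting its exact expectation,
whereas \cham is not a function of that distance. What we add is the comparison
in Lemma~\ref{lem:cham}, which lets these two ideas apply to \cham with no
inversion at all.

\section{Background}\label{sec:background}

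Throughout, $s\ge1$ and $d\ge2$ are integers and $D=1-\frac1d$. We write $|a|$
for the number of ones in a binary vector $a$, and $\vee$ for bitwise OR.

\subsection{$\binsketch$ and its estimator}

\begin{definition}[$\binsketch$~\cite{PBR}]
Let $\pi(1),\ldots,\pi(n)$ be independent and uniform in $\{1,\ldots,d\}$. We
call $\pi(i)$ the \emph{bucket} of $i$. The sketch of $a\in\{0,1\}^n$ is the
vector $\tilde a\in\{0,1\}^d$ with $\tilde a_j=\bigvee_{i:\pi(i)=j}a_i$.
\end{definition}

For $0\le k<d$ put
\[
  f(k)=\frac{\ln(1-k/d)}{\ln D},\qquad\text{so that}\qquad D^{f(k)}=\frac{d-k}{d}.
\]
In this notation, Algorithm~1 of~\cite{PBR} estimates $|a|$ by $f(|\tilde a|)$,
and the inner product $\langle a,b\rangle$ by
$f(|\tilde a|)+f(|\tilde b|)-f(|\tilde a\vee\tilde b|)$. Since
$HD(a,b)=|a|+|b|-2\langle a,b\rangle$, the resulting estimate of $HD(a,b)$ is
\begin{equation}\label{eq:binhamming}
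  \mathtt{BinHamming}(\tilde a,\tilde b)
  =2f(|\tilde a\vee\tilde b|)-f(|\tilde a|)-f(|\tilde b|).
\end{equation}

\subsection{McDiarmid's inequality}

This is the only theorem that we import.

\begin{theorem}[McDiarmid~\cite{McD}]\label{thm:mcd}
Let $G$ be a real function of $k\ge1$ independent random variables. Suppose
that changing any one of them changes $G$ by at most $b$. Then, for every
$\lambda>0$,
\[
  \Pr\big[\,|G-\E[G]|\ge\lambda\,\big]\le 2\exp\big(-2\lambda^2/(kb^2)\big).
\]
\end{theorem}

\section{\cabin and \cham: algorithms and analysis}\label{sec:analysis}

\cabin uses $\pi$ together with a map $\psi_i:\{0,\ldots,c\}\to\{0,1\}$ for each
attribute $i$. Here $\psi_i(0)=0$, and all the other values $\psi_i(a)$ are fair
bits, independent of each other and of $\pi$. A vector $u$ is first turned into
the binary vector $(\psi_i(u_i))_{i\le n}$, which is then compressed by
$\binsketch$. Thus $\tu=\cabin(u)$ has the entries
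\[
  \tu_j=\bigvee_{i:\,\pi(i)=j}\psi_i(u_i),\qquad j=1,\ldots,d.
\]
All data points are sketched with the same maps.

\begin{remark}[First correction]\label{rem:psi}
Algorithm~1 of~\cite{VPB} is written with one map $\psi$ for all attributes,
although the proofs of Lemmas~1 and~2 there treat different attributes as
independent. The two versions agree when different attributes use different
non-zero labels. In general, no estimator can work with a shared map. Let $u$
consist of $s$ ones and otherwise zeros. With probability $\frac12$ we have
$\psi(1)=0$, and then the pairs $(u,0)$ and $(0,0)$ have the same sketches. So
on one of these pairs the error is at least $s/2$ with probability at least
$\frac12$. This violates the claimed bound when $\delta<\frac12$ and
$s>484\ln(7/\delta)$.
\end{remark}

From now on, fix $u,v\in\{0,\ldots,c\}^n$ of density at most $s$, and write
\[
  h=HD(u,v),\qquad Y=HD(\tu,\tv).
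\]
Call a coordinate \emph{active} if $u$ or $v$ is non-zero there. At most $2s$
coordinates are active, and the others have no effect on the sketches. Moreover,
every bucket in which the sketches differ contains a coordinate at which $u$
and $v$ differ. Hence
\begin{equation}\label{eq:basic}
  Y\le h\le 2s\qquad\text{and}\qquad|\tu\vee\tv|\le2s .
\end{equation}
Our first lemma says that $2Y$ is already a good estimate of $h$.

\begin{lemma}\label{lem:Y}
Let $\delta\in(0,1)$, $\eta=2s/d$ and $\lambda=\sqrt{8h\ln(2/\delta)}$. With
probability at least $1-\delta$,
\[
  (1-\eta)h-\lambda\;\le\;2Y\;\le\;h+\lambda .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:basic} we may assume $h\ge1$. Fix $\psi_i$ and $\pi(i)$ arbitrarily
at every coordinate with $u_i=v_i$. It suffices to prove the claim conditionally
on these choices. Now $Y$ is a function of the $h$ independent pairs
$(\psi_i,\pi(i))$ with $u_i\ne v_i$.

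Call such a coordinate $i$ \emph{visible} if $\psi_i(u_i)\ne\psi_i(v_i)$. This
has probability $\frac12$. Independently, $i$ is the only active coordinate in
its bucket with probability at least $1-\eta$, by a union bound. The number $Y$
is at most the number of visible coordinates, and at least the number of
visible coordinates that are alone in this sense. Therefore
\[
  (1-\eta)h\le\E[2Y]\le h .
\]
Changing one pair $(\psi_i,\pi(i))$ affects only the old and the new bucket of
$i$, so it changes $2Y$ by at most $4$. By Theorem~\ref{thm:mcd}, $2Y$ is within
$\lambda$ of its mean except with probability at most
$2e^{-\lambda^2/(8h)}=\delta$.
\end{proof}

We turn to the estimator, which doubles~\eqref{eq:binhamming}:
\begin{equation}\label{eq:cham}
  \cham(\tu,\tv)=2\big(f(|\tu\vee\tv|)-f(|\tu|)\big)
                +2\big(f(|\tu\vee\tv|)-f(|\tv|)\big).
\end{equation}
This expression is undefined if $|\tu\vee\tv|=d$, and in that case we let \cham
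return $2Y$. Under the hypotheses of Theorem~\ref{thm:main}, this can happen
only when $s=1$ and $d=2$.

\begin{remark}[Second correction]\label{rem:formula}
\cham is defined in~\cite{VPB} as twice the Hamming estimator of~\cite{PBR}, but
Algorithm~2 of~\cite{VPB} transcribes that estimator as
$(D^{|\tu|}+D^{|\tv|}+\langle\tu,\tv\rangle/d-1)/\ln D$. For $u=v=0$ this
equals $1/\ln D\le1-d$, an error of order $d$. Algorithm~2 in the arXiv version
of~\cite{PBR} has a misprint of its own. It omits the factor $2$ in
$|a|+|b|-2\langle a,b\rangle$, and so returns $f(|\tilde a|)$ when $a=b$.
Equation~\eqref{eq:binhamming} is that algorithm with the factor restored.
\end{remark}

Our second lemma holds for every choice of the maps.

\begin{lemma}\label{lem:cham}
Let $\rho=(d-1)/\max\{1,d-2s\}$, so that $\rho\ge1$. Then
\[
  2Y\;\le\;\cham(\tu,\tv)\;\le\;2\rho Y .
\]
\end{lemma}

\begin{proof}
Let $z$, $p$ and $q$ count the positions $j$ at which $(\tu_j,\tv_j)$ equals
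$(0,0)$, $(0,1)$ and $(1,0)$, respectively. Then $Y=p+q$. If $z=0$, the output
is $2Y$. Otherwise $z\ge\max\{1,d-2s\}=(d-1)/\rho$ by~\eqref{eq:basic}.

The difference $\Delta=f(|\tu\vee\tv|)-f(|\tu|)$ satisfies $D^\Delta=z/(z+p)$.
Bernoulli's inequality $(1+x)^r\ge1+rx$ holds for $x>-1$ when $r=0$ or $r\ge1$.
Together with $z+p\le d$, it gives
\[
  D^{p}\ge1-\frac pd\ge\frac{z}{z+p}=D^{\Delta}
  \qquad\text{and}\qquad
  D^{-\rho p}\ge1+\frac{\rho p}{d-1}\ge1+\frac pz=D^{-\Delta}.
\]
As $D<1$, this says $p\le\Delta\le\rho p$. By symmetry, the other difference
in~\eqref{eq:cham} lies between $q$ and $\rho q$. Adding the two proves the
lemma.
\end{proof}

It remains to substitute the dimension. Let $\delta\in(0,1)$ and
$L=\ln(6/\delta)$. Suppose that $d\ge s\sqrt{sL/2}$, and that
$\delta\le\frac1{10}$ or $s\ge20$.

\medskip\noindent\emph{The main case: $sL\ge35$.}
Here $\eta^2\le8/(sL)$, so $\eta<0.48$ and $\rho\le1/(1-\eta)$. By the two
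lemmas, with probability at least $1-\delta$,
\[
  (1-\eta)h-\lambda\le\cham(\tu,\tv)\le\frac{h+\lambda}{1-\eta},
  \qquad\text{and hence}\qquad
  |\cham(\tu,\tv)-h|\le\frac{\eta h+\lambda}{1-\eta}.
\]
Since $h\le2s$ and $2/L<2/\ln6<\ln\frac72$, we have
$(\eta h)^2\le16h/L\le8h\ln\frac72$. Thus
\begin{equation}\label{eq:sum}
  (\eta h+\lambda)^2\le2(\eta h)^2+2\lambda^2\le16h\ln(7/\delta).
\end{equation}
As $4/0.52<11/\sqrt2$, the error is at most $11\sqrt{(h/2)\ln(7/\delta)}$.

\medskip\noindent\emph{Very small densities: $sL<35$.}
Here the same bound holds with certainty. Since $20\ln6>35$, we must have
$\delta\le\frac1{10}$. So $L>4$, $s\le8$ and $d>\sqrt{2s^3}$. The factor $\rho$
decreases with $d$ once $d>2s$, which gives the following values.
\[
\begin{array}{r|cccccccc}
  s           & 1 & 2 & 3 & 4   & 5  & 6   & 7  & 8\\ \hline
  d\ge        & 2 & 5 & 8 & 12  & 16 & 21  & 27 & 33\\
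  2\rho-1\le  & 3 & 7 & 6 & 4.5 & 4  & 3.5 & 3  & 3
\end{array}
\]
In every column $2\rho-1\le11/\sqrt s$. Lemma~\ref{lem:cham}
and~\eqref{eq:basic} give $0\le\cham(\tu,\tv)\le2\rho h$, so
\[
  |\cham(\tu,\tv)-h|\le(2\rho-1)h\le\frac{11h}{\sqrt s}\le11\sqrt{2h}
  \le11\sqrt{(h/2)\ln(7/\delta)} .
\]
This completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
Let $u,v\in\{0,1,\ldots,c\}^n$ have density at most $s$, where $s\ge1$, and let
$0<\delta\le\frac1{10}$. Let $\tu,\tv$ be their \cabin sketches of any dimension
$d\ge s\sqrt{\frac s2\ln\frac6\delta}$. Then, with probability at least
$1-\delta$,
\[
  |\cham(\tu,\tv)-HD(u,v)|
  \;\le\;11\sqrt{\tfrac12HD(u,v)\ln\tfrac7\delta}
  \;\le\;11\sqrt{s\ln\tfrac7\delta}.
\]
If $s\ge20$, the same holds for every $\delta\in(0,1)$.
\end{theorem}

The only parameters left out have both $\delta>\frac1{10}$ and $s<20$, and lie
outside the small-$\delta$ claim of~\cite{VPB}. One can cover them too by
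capping the output at $2s$, which never increases the error. The error is then
at most $2s$, and this is below $11\sqrt{s\ln(7/\delta)}$ when $s<20$.

\section{Conclusion}\label{sec:conclusion}

At the dimension chosen in~\cite{VPB}, \cham is accurate because it stays close
to twice the Hamming distance between the sketches. That simpler quantity can
itself serve as the estimate. By Lemma~\ref{lem:Y} and~\eqref{eq:sum}, when
$s\ln(6/\delta)\ge35$ its error is at most $4\sqrt{HD(u,v)\ln(7/\delta)}$ with
probability at least $1-\delta$.

Verma, Pratap and Bera ask whether hash functions of limited independence
suffice for \cabin. Lemma~\ref{lem:cham} uses no randomness, so a positive
answer would only require a version of Lemma~\ref{lem:Y} for such functions. We
do not settle that question here.

\end{document}
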